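# Slow Sources with Smooth Super-Gaussian Plumes: Infomax Earns at Least a Quarter of the Food, and Optimal Foraging Keeps Two Thirds of the Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwala, Chiel and Thomas compared three foraging strategies in a noiseless ring world and found no simple relation between the information a creature holds and the food it obtains. We study the noisy version of their problem, over all strategies. A source performs a Gaussian random walk with step size $\sigma$ on a torus of any dimension. A creature, free to move anywhere, observes Poisson counts of the molecules on which it feeds. For a fixed positive concentration profile (the plume) satisfying mild regularity conditions, and in the limit $\sigma\to0$, we determine the greatest information attainable at each level of food. We also prove that greedy infotaxis attains the largest possible information rate. In the same limit:

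1. If the plume has a single smooth nondegenerate peak, every food-optimal creature holds **two thirds** of the attainable information. If the peak is conical, it holds all but a bounded amount.
2. If the plume is isotropic and *super-Gaussian* (its logarithm is decreasing and convex in the squared distance), every information-optimal creature obtains at least **one quarter** of the optimal food. The constant is sharp for this class, which includes Gaussian sources in still air.
3. If the plume arises from a smooth emitting patch by diffusion, decay and a uniform wind, every information-optimal creature stays on the patch. When the patch is then made small, the creature's food tends to the optimum in dimensions one and two, and in no higher dimension.

## 1 Introduction

### 1.1 Information optimality in foraging

Information maximization accounts for many features of sensory systems, and it has also been proposed as a principle of behavior. The best known example is infotaxis [2], in which a searcher moves so as to learn as much as possible about the position of an odor source. Agarwala, Chiel and Thomas [1] isolated the following claim and called it the *strong hypothesis*.

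**Hypothesis 1.1.** *A creature that behaves optimally must also gather information optimally.*

Taking mean food intake as the measure of optimality, they gave a counterexample. Their primary model (Model I) has a wandering source and Poisson molecule counts. Their analysis concerns a noiseless idealization of it, and three particular strategies. They asked what a globally optimal strategy would look like, and what happens for a moving source in two dimensions.

The use of infotaxis rests on the converse claim, which deserves its own statement.

**Hypothesis 1.2.** *A creature that gathers information optimally is well fed.*

We examine both hypotheses in a continuum version of Model I, with the noise retained and with no restriction on strategies. When the source moves slowly, both have quantitative answers that depend only on the shape of the plume.

### 1.2 Information in a closed loop

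Where the creature stands determines both what it eats and what it learns. Its beliefs therefore depend on its past decisions, and they belong to no finite-dimensional family. Studies of the performance of infotaxis have accordingly relied largely on computation and approximate theory, for fixed sources [3, 4] and recently for moving ones [5]. They find that infotaxis is often good, but not optimal.

Several ideas from other settings guide our analysis.

- At high precision the slope of a tuning curve is more informative than its peak [6], and bats aim their sonar accordingly [7].
- For a *static* parameter, Shannon information is asymptotically governed by Fisher information [8], and greedy information maximization converges to a determinant-optimal design [9].
- Fisher information obeys a recursive bound in nonlinear filtering [10].
- The need to probe away from a drifting peak in order to follow it is familiar in extremum control [11].
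- The loss of a probability-matching learner can be bounded by the information it gains [12], even in a changing environment [13].

We combine a recursion of the type in [10] with the inequalities of Stam and de Bruijn [14, 15]. This gives matching upper and lower bounds for the closed loop without approximating the creature's belief. To our knowledge, the resulting laws for food and information, and the optimality of greedy infotaxis for a moving source, are new.

### 1.3 A model of search with noisy counts

Appendix A collects the notation.

**The world.** The world is the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, so $d=1$ is a ring. We write $|x|$ for the distance from $x$ to $0$. The source starts at a uniform position $S_1$ and moves by
$$S_{t+1}=S_t+\sigma\xi_t,$$
where the $\xi_t$ are independent standard Gaussian vectors.

At time $t$ the creature chooses any location $C_t$ and observes a Poisson count $Z_t$ with mean $\lambda(C_t-S_t)$. Given the two locations, the count is independent of everything else. A *strategy* chooses $C_t$, possibly at random, from the history $\mathcal H_{t-1}=(C_s,Z_s)_{s<t}$. As in [1], the creature knows the laws of its world and moves at no cost.

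**The plume.** Throughout, $\lambda:\mathbb T\to(0,\infty)$ is Lipschitz and is invariant under no nonzero translation. It is continuously differentiable on an open set of full measure, whose points we call *regular*. At a regular point, the Fisher information matrix of one count is
$$j(x)=\frac{\nabla\lambda(x)\nabla\lambda(x)^{\mathsf T}}{\lambda(x)}.$$
The plume stays fixed as $\sigma\to0$. Its amplitude is arbitrary, so counts may be rare.

**Performance.** Let $F_t^-$ and $F_t^+$ be the densities of $S_t$ given $\mathcal H_{t-1}$ and $\mathcal H_t$. Let $h$ be differential entropy in nats, and write $\langle X\rangle=T^{-1}\sum_{t\le T}\mathbb E X_t$. Define
$$U_T=\langle\lambda(C-S)\rangle,\qquad I_T=-\langle h(F^-)\rangle,\qquad R_T=\langle h(F^-)-h(F^+)\rangle,\qquad J_T=\langle j(C-S)\rangle .$$

The lower limits of the first three as $T\to\infty$ are the *food* $U$, the *information held* $I$, and the *information rate* $R$. These two notions of information are the ones used in [1]. The first is the mutual information between the history and the source's next position. The second is the mutual information per step between the history and the whole trajectory.

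We write $U^*$, $I^*$ and $R^*$ for the suprema over all strategies at a given $\sigma$. A family of strategies indexed by $\sigma$ is **information-optimal** if either $R/R^*\to1$ or $I^*-I\to0$ as $\sigma\to0$.

### 1.4 Strategies

Our bounds apply to all strategies. Three particular ones will serve to attain them. For a density $p$, let $G(p,c)$ be the mutual information between $S\sim p$ and a count taken at $c$. Let $m(p)$ minimize $\mathbb E_p|S-m|^2$, and let $v(p)$ be the minimum value.

- The **Infomax** creature moves to a maximizer of $G(F_t^-,\cdot)$, with ties broken by any measurable rule. This is greedy infotaxis with unconstrained movement.
- The **Offset** creature fixes a probability measure $\mu$ on $\mathbb T$. It moves to $m(F_t^-)+X_t$, with $X_t$ drawn independently from $\mu$.
- The **Matching** creature draws $C_t$ from $F_t^-$. This is probability matching, or Thompson sampling.

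## 2 Results

### 2.1 Attainable food and information

Let $\mathcal C$ be the closure of the set of pairs $(\lambda(x),j(x))$ with $x$ regular, and let $\mathcal D$ be its convex hull. Both sets are compact. Put
$$L_\sigma=\frac d2\log\frac1{2\pi e\sigma}.$$

**Theorem 2.1.**

(a) *For each $\varepsilon>0$ there is a constant $K_\varepsilon$, depending only on $\varepsilon$ and $d$, with the following property. For every $\sigma>0$ and every strategy, each limit point $(u,J)$ of $(U_T,J_T)$ lies in $\mathcal D$ and satisfies*
$$R\le\frac\sigma2\operatorname{tr}J^{1/2},\qquad I\le L_\sigma+\frac12\log\det\big(J^{1/2}+\sigma K_\varepsilon\,\mathrm{Id}\big)+\varepsilon .$$

(b) *For every $(u,J)\in\mathcal D$ there is a family of Offset creatures for which, as $\sigma\to0$,*
$$U\to u,\qquad \frac R\sigma\to\frac12\operatorname{tr}J^{1/2},\qquad I-L_\sigma\to\frac14\log\det J\in[-\infty,\infty).$$

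At least one limit point in (a) has $u=U$. The theorem therefore reduces the closed-loop problem to a finite-dimensional concave one. In particular,
$$U^*\to\lambda_{\max},\qquad R^*\sim\frac\sigma2\max_{\mathcal D}\operatorname{tr}J^{1/2},\qquad I^*=L_\sigma+\frac14\log\max_{\mathcal D}\det J+o(1). \tag{2.1}$$

As an example, take the Gaussian plume $\lambda(x)=\gamma e^{-|x|^2/2a}$ with $\sqrt{2a}<1/2$. Here $\operatorname{tr}j=(2/a)\lambda\log(\gamma/\lambda)$, which is concave in $\lambda$. By the symmetry argument of Appendix F, the best limiting performance at a fraction $f\in[1/e,1)$ of the optimal food is
$$\frac R{R^*}=\sqrt{ef\log(1/f)},\qquad I-I^*=\frac d4\log\big(ef\log(1/f)\big).$$
Giving up one tenth of the food buys about half of the maximal information rate.

### 2.2 Greedy infotaxis is information-optimal

The Infomax creature looks only one step ahead. For a slow source, planning further ahead cannot improve the information rate to leading order.

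**Theorem 2.2.** *The Infomax creature satisfies $R/R^*\to1$ as $\sigma\to0$. If $d=1$, or if $\lambda$ depends only on $|x|$, then also $I^*-I\to0$.*

Every statement below about information-optimal creatures therefore applies to greedy infotaxis. Theorems 2.1 and 2.2 are proved in Appendices B–D.

### 2.3 What an optimal forager knows

Say that the plume has a *peak of order* $\beta\in[1,2]$ if there are constants $a_1,a_2>0$ such that
$$a_1|x|^\beta\le\lambda(0)-\lambda(x)\le a_2|x|^\beta,\qquad |\nabla\lambda(x)|\le a_2|x|^{\beta-1}. \tag{2.2}$$
The gradient bound is required only at regular points. A peak away from $0$ is handled by shifting all the creature's moves. A unique smooth nondegenerate maximum has order $2$, and a conical one has order $1$.

**Theorem 2.3 (two-thirds law).** *Suppose the plume has a peak of order $\beta\in[1,2]$, and let $\sigma\to0$.*

(a) *The least possible shortfall is $\lambda_{\max}-U^*\asymp\sigma^{\beta/(1+\beta)}$. The Matching creature attains this order.*

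(b) *Every family with $\lambda_{\max}-U=O(\sigma^{\beta/(1+\beta)})$, and so every food-optimal family, satisfies*
$$I=\frac d{1+\beta}\log\frac1\sigma+O(1),\qquad R\asymp\sigma^{2\beta/(1+\beta)}.$$
*Consequently $I/I^*\to2/(1+\beta)$.*

At a smooth peak, the optimal forager holds two thirds of the attainable information, whatever the dimension or emission rate. Its information rate is a fraction of order $\sigma^{1/3}$ of the maximum. Hypothesis 1.1 thus fails by an unbounded margin. At a conical peak, the optimal forager is only $O(1)$ nats short of $I^*$.

The mechanism is simple. A creature that stays within distance $r$ of a smooth peak sees slopes of order $r$. It can then locate the source only to within $\sqrt{\sigma/r}$, which forces $r\gtrsim\sigma^{1/3}$. An information maximizer stands on a steep slope and locates the source to within $\sigma^{1/2}$. Appendix E gives the proof.

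### 2.4 What an information maximizer eats

Call the plume **super-Gaussian** if $\lambda(x)=\psi(|x|)^2$, where $\psi\in C^1[0,\sqrt d/2]$ is positive, nonincreasing and nonconstant, and $\log\psi(r)$ is a convex function of $r^2$.

Diffusion produces such plumes. Let a Gaussian-shaped source release molecules that diffuse in still air, with any lifetime distribution of finite mean. With a background $b\ge0$, the free-space concentration at distance $r$ is
$$b+\int_{a_0}^\infty e^{-r^2/2a}\,\nu(da), \tag{2.3}$$
where $a_0>0$ and $\nu$ is a finite nonzero measure. Hölder's inequality shows that this is log-convex in $r^2$. Evaluated at $r=|x|$, it gives a super-Gaussian plume. Like every super-Gaussian plume that is smooth at its center, it has a peak of order $2$.

**Theorem 2.4 (one-quarter law).** *For a super-Gaussian plume in any dimension, every information-optimal family satisfies*
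$$\liminf_{\sigma\to0}U/U^*\ge\tfrac14 .$$
*No larger constant holds for the whole class. For each $\beta\in(1,2)$ there is a super-Gaussian plume, with a peak of order $\beta$, for which every information-optimal family has $U/U^*\to(\beta/2)^2e^{1-\beta}$.*

Some condition on the shape is needed. For the cone $\lambda(x)=b+(1-4|x|)_+$ with $b>0$, the most informative position is the dim outer edge, and the food fraction is $b/(1+b)$. This can be arbitrarily small. The proofs are in Appendix F.

### 2.5 Wind, source shape and dimension

Diffusion also constrains the information maximizer when there is no symmetry. Let $n\ge0$ be a smooth emission density on $\mathbb T$ that is invariant under no nonzero translation. Fix a diffusivity $D>0$, a decay rate $\alpha>0$, a wind $w\in\mathbb R^d$ and a background $b\ge0$. Set
$$\lambda=b+y,\qquad D\nabla^2y-w\cdot\nabla y-\alpha y=-n\quad\text{on }\mathbb T. \tag{2.4}$$

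**Theorem 2.5.** *Let the plume be given by (2.4).*

(a) *For every information-optimal family and every open set $O\supset\operatorname{supp}n$,*
$$\lim_{\sigma\to0}\ \limsup_{T\to\infty}\ \langle\mathbf 1\{C-S\notin O\}\rangle=0 .$$

(b) *Let $n(x)=a^{-d}n_1(x/a)$, where $0<a<1/8$ and $n_1$ is a smooth probability density supported in the unit ball. For each $a$, let $f_a$ be any limit point, as $\sigma\to0$, of $U/U^*$ along an information-optimal family. If $d\le2$, then $f_a\to1$ as $a\to0$. If $d\ge3$, then $\limsup_{a\to0}f_a<1$.*

Thus a creature that seeks only information ends up on the source. For a small, slow source in two dimensions, greedy infotaxis obtains nearly all the available food, in any fixed wind. Appendix G gives the proof.

### 2.6 Plumes compared

The point injector of [1] has the continuum profile $\lambda(x)\propto\cosh\big((\tfrac12-|x|)/\ell\big)$ on the ring, where $\ell$ is the decay length. Its peak has order $1$, and $j$ is strictly decreasing in $|x|$. Table 2.1 compares it with the other examples.

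| Plume | Limit of $I/I^*$, food-optimal creature | Limiting $U/U^*$, information-optimal creature |
|---|---|---|
| Point injector on the ring | $1$ | $1$ |
| Gaussian plume of Section 2.1 | $2/3$ | $1/e$ |
| Gaussian source in still air (2.3) | $2/3$ | at least $1/4$ |
| Extremal plume of order $\beta$ | $2/(1+\beta)$ | $(\beta/2)^2e^{1-\beta}$ |
| Cone over a background $b$ | $1$ | $b/(1+b)$ |

*Table 2.1: The two hypotheses in the limit $\sigma\to0$. The middle column measures Hypothesis 1.1, and the last column measures Hypothesis 1.2.*

## 3 Discussion and Conclusions

### 3.1 Summary and conclusions

For a slowly wandering source, information and food are related through the convex set $\mathcal D$, which can be computed from the plume alone.

The two hypotheses depend on different features of the plume. What an optimal forager knows is decided by the sharpness of the peak. What an information maximizer eats is decided by where $\sqrt\lambda$ is steepest. For the smooth diffusive plumes (2.3), the strong hypothesis fails, while its converse holds up to a factor of four. Information maximization can therefore be a dependable foraging rule without describing optimal behavior.

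These findings do not contradict the counterexample of [1]. There, one step of the source is comparable to the width of the plume, and counting noise is absent. For the same kind of plume in the slow, noisy regime, the conflict between the two objectives disappears to leading order.

### 3.2 Limitations of the model

- Apart from Theorem 2.1(a), the theorems concern $\sigma\to0$ with the plume fixed. In Theorem 2.5(b), this limit is taken before the patch shrinks.
- The ratio $I/I^*$ compares logarithms, so it may converge slowly.
- We use Gaussian steps on a continuous torus in place of the lattice walk of [1].
- As in [1], movement is free and the plume equilibrates instantly.
- The constant $1/4$ is sharp among super-Gaussian plumes. For the smaller class (2.3), we know only that the best constant lies between $1/4$ and $1/e$.

### 3.3 Relation to optimal experimental design

The distribution of $C-S$ plays the role of a design measure, and Lemma D.2 is a form of the equivalence theorem of Kiefer and Wolfowitz [16]. For a static parameter, greedy information maximization selects the design that maximizes $\det J$ [9]. For a moving source, Theorems 2.1 and 2.2 show that it maximizes $\operatorname{tr}J^{1/2}$, while $\det J$ governs the information held. The two criteria agree on the ring and for isotropic plumes.

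### 3.4 Future directions

Is there a positive lower bound on the information maximizer's food fraction that is uniform over wind speeds, for a Gaussian source? Does the shortfall in Theorem 2.3 have a limiting constant, and does the Max-Likelihood creature of [1] attain its order? It would also be useful to know how the fraction $2/3$ changes when the source moves persistently.

## Appendix A: Summary of Notation

| Symbol | Meaning |
|---|---|
| $S_t,\ C_t,\ Z_t$ | source position, creature position, count |
| $\sigma,\ \lambda,\ j$ | step size, plume, Fisher matrix of one count |
| $F_t^-,\ F_t^+$ | beliefs before and after the count |
| $\langle\cdot\rangle$ | expectation averaged over $t=1,\dots,T$ |
| $U,\ I,\ R$ | food, information held, information rate |
| $G(p,c)$ | information gained from one count at $c$ |
| $m(p),\ v(p)$ | center and mean squared spread of a belief |
| $\rho,\ \Phi(p)$ | score $\nabla\log p$ and Fisher matrix $\mathbb E_p[\rho\rho^{\mathsf T}]$ of a belief |
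| $\mathcal C,\ \mathcal D$ | closure of the pairs $(\lambda,j)$, and its convex hull |

The order $\preceq$ is the positive semidefinite order. Positive constants $c,K,c_1,K_1,\dots$ never depend on $\sigma$ or $T$.

## Appendix B: Bounds for Every Strategy

**Lemma B.1.** *Let $\Phi_T=\langle\Phi(F^-)\rangle$. For every strategy, $\sigma$ and $T$,*
$$\Phi_T\preceq\frac{J_T^{1/2}}\sigma,\qquad \frac{\sigma^2}2\operatorname{tr}\Phi_T\le R_T\le\frac\sigma2\operatorname{tr}J_T^{1/2}+\frac{\kappa_\sigma}T, \tag{B.1}$$
*where $\kappa_\sigma<\infty$ depends only on $\sigma$ and $d$.*

*Proof.* All beliefs are positive and Lipschitz, and $C_t-S_t$ is almost surely regular. By Bayes' rule, the score of $F_t^+$ at $S_t$ is the score of $F_t^-$ minus $(Z_t/\lambda-1)\nabla\lambda$, with $\lambda$ evaluated at $C_t-S_t$. Given $\mathcal H_{t-1}$, $C_t$ and $S_t$, the latter term has mean zero and covariance $j(C_t-S_t)$. Hence
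$$B:=\langle\Phi(F^+)\rangle=\Phi_T+J_T .$$

Next let $X\sim p$, and let $p_s$ be the density of $X'=X+\sqrt s\,\xi$ on $\mathbb T$. Differentiating the convolution in either factor shows that the score of $p_s$ at $X'$ equals both $\mathbb E[\rho(X)\mid X']$ and $\mathbb E[-\xi/\sqrt s\mid X']$. Conditional expectation decreases second moments, so for every symmetric matrix $A$,
$$\Phi(p_s)\preceq A\Phi(p)A+s^{-1}(\mathrm{Id}-A)^2 .$$
Taking $A=\mathrm{Id}$ shows that $\Phi$ is nonincreasing along the heat flow. Taking $A=(\mathrm{Id}+sB)^{-1}$ and averaging gives
$$\langle\Phi((F^+)_s)\rangle\preceq B(\mathrm{Id}+sB)^{-1}. \tag{B.2}$$

Now $F_{t+1}^-=(F_t^+)_{\sigma^2}$ and $\Phi(F_1^-)=0$. Therefore
$$\Phi_T\preceq\langle\Phi((F^+)_{\sigma^2})\rangle\preceq B(\mathrm{Id}+\sigma^2B)^{-1}. \tag{B.3}$$
It follows that $J_T=B-\Phi_T\succeq\sigma^2B^2(\mathrm{Id}+\sigma^2B)^{-1}$. The matrix square root preserves order, so
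$$\sigma B(\mathrm{Id}+\sigma^2B)^{-1/2}\preceq J_T^{1/2}. \tag{B.4}$$
Together, (B.3) and (B.4) give the first claim.

De Bruijn's identity states that $\frac{d}{ds}h(p_s)=\frac12\operatorname{tr}\Phi(p_s)$. On $\mathbb T$ it follows from the heat equation by integration by parts. Telescoping the entropies gives
$$R_T=\frac12\int_0^{\sigma^2}\operatorname{tr}\langle\Phi((F^+)_s)\rangle\,ds-\frac1T\,\mathbb E\,h(F_{T+1}^-).$$
We have $0\le-h(F_{T+1}^-)\le\kappa_\sigma$, where $-\kappa_\sigma$ is the entropy of one step on $\mathbb T$. Monotonicity in $s$ and (B.3) now give the lower bound on $R_T$.

By (B.2), the integral term is at most $\frac12\operatorname{tr}\log(\mathrm{Id}+\sigma^2B)$. The inequality $\log(1+z)\le z/\sqrt{1+z}$ for $z\ge0$, together with (B.4), gives the upper bound. ∎

We use Stam's inequality [14, 15] in the following form. A compactly supported density $q$ on $\mathbb R^d$ with $\sqrt q\in C^1$ satisfies
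$$h(q)\ge\tfrac12\log\det\big(2\pi e\,\Phi(q)^{-1}\big).$$

**Lemma B.2.** *For each $\varepsilon>0$ there is $K_\varepsilon>0$ such that every smooth positive density $p$ on $\mathbb T$ satisfies*
$$-h(p)\le\frac12\log\det\frac{\Phi(p)+K_\varepsilon\,\mathrm{Id}}{2\pi e}+\varepsilon .$$

*Proof.* Choose a smooth compactly supported $\theta\ge0$ on $\mathbb R^d$ with $\sum_{k\in\mathbb Z^d}\theta(x+k)^2=1$. Put
$$E(x)=-\sum_k\theta(x+k)^2\log\theta(x+k)^2 .$$
We may take $\theta$ to equal the indicator of the unit cube outside a thin boundary layer, so that $\int_{\mathbb T}E\le\varepsilon$. Averaging over translations shows that some translate of $\theta$ has $\int_{\mathbb T}pE\le\varepsilon$. Use this translate.

Extend $p$ periodically. Then $q=p\theta^2$ is a density on $\mathbb R^d$, and $h(q)=h(p)+\int_{\mathbb T}pE$. Since $\sum_k\nabla(\theta^2)(x+k)=0$, the cross terms in $\Phi(q)$ vanish, leaving
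$$\Phi(q)=\Phi(p)+4\int_{\mathbb R^d}p\,\nabla\theta\nabla\theta^{\mathsf T}\preceq\Phi(p)+K_\varepsilon\,\mathrm{Id}.$$
Apply Stam's inequality to $q$. ∎

*Proof of Theorem 2.1(a).* The pair $(U_T,J_T)$ is an average of points of $\mathcal C$, so it lies in $\mathcal D$. Lemma B.2 and the concavity of $\log\det$ give
$$I_T\le\frac12\log\det\frac{\Phi_T+K_\varepsilon\,\mathrm{Id}}{2\pi e}+\varepsilon . \tag{B.5}$$
Insert (B.1), and pass to the limit along a subsequence on which $(U_T,J_T)\to(u,J)$. ∎

## Appendix C: The Information in One Count

Let $p$ be a positive density and let $S\sim p$. Let $\Delta\in[-\frac12,\frac12)^d$ represent $S-m(p)$. For $0<\eta<1/4$, define
$$\bar\Delta=\mathbb E\big[\Delta\,\big|\,|\Delta|\le\eta\big],\qquad \Pi_\eta(p)=\mathbb E\big[(\Delta-\bar\Delta)(\Delta-\bar\Delta)^{\mathsf T}\,\mathbf 1\{|\Delta|\le\eta\}\big].$$
Note that $\operatorname{tr}\Pi_\eta(p)\le v(p)$.

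**Lemma C.1.** *The following hold uniformly over positive densities $p$.*

(a) *$G(p,x)\ge c_1\operatorname{Var}_p\lambda(x-S)$ for every $x$.*

(b) *$\int_{\mathbb T}G(p,x)\,dx\ge c_2\,v(p)$.*

(c) *Given $\varepsilon>0$ and a compact set of regular points, there is $\eta\in(0,1/4)$ such that every $x$ in that set satisfies*
$$G\big(p,m(p)+x\big)\ge\tfrac12\operatorname{tr}\big(j(x)\Pi_\eta(p)\big)-\varepsilon\,v(p).$$

*Proof.* Let $Z$ be Poisson with random mean $\Lambda\le\lambda_{\max}$. Write $\bar\Lambda=\mathbb E\Lambda$, and suppose $|\Lambda-\bar\Lambda|\le\delta$. We use the variational bound for relative entropy,
$$\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f .$$
Take $P$ to be the joint law of $(\Lambda,Z)$, $Q$ the product of its marginals, and $f=\tau(\Lambda-\bar\Lambda)(Z-\bar\Lambda)$ with $\tau>0$. Then $\mathbb E_Pf=\tau\operatorname{Var}\Lambda$ and $\mathbb E_Qf=0$. Since $e^f\le1+f+\frac12f^2e^{|f|}$, the mutual information between $\Lambda$ and $Z$ is at least
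$$\Big(\tau-\frac{\tau^2}2M\Big)\operatorname{Var}\Lambda,\qquad M=\mathbb E\big[(Z-\bar\Lambda)^2e^{\tau\delta|Z-\bar\Lambda|}\big]. \tag{C.1}$$

(a) For $\tau\le1$ and $\delta=\lambda_{\max}$, the quantity $M$ is uniformly bounded. Take $\tau$ small.

(b) Let $g(z)=\|\lambda(\cdot+z)-\lambda\|_{L^2(\mathbb T)}$. This function is continuous, subadditive, and positive for $z\ne0$. Hence $g\ge g_0>0$ on $\{|z|\ge1/8\}$.

For $0<|z|<1/8$, choose an integer $k$ with $1/8\le k|z|\le1/4$. Then $g(z)\ge g(kz)/k\ge4g_0|z|$. Thus $g(z)\ge c|z|$ everywhere. With $S'$ an independent copy of $S$,
$$\int_{\mathbb T}\operatorname{Var}\lambda(x-S)\,dx=\tfrac12\,\mathbb E\,g(S-S')^2\ge\tfrac12c^2\,v(p).$$
Now apply (a).

(c) The event $\Omega=\{|\Delta|\le\eta\}$ is determined by $S$. By the chain rule, $G$ is at least $\mathbb P(\Omega)$ times the mutual information conditional on $\Omega$.

Apply (C.1) conditionally on $\Omega$, with $\Lambda=\lambda(x-\Delta)$ and $\tau=1/\lambda(x)$. As $\eta\to0$, we have $\delta\to0$ and $M\to\lambda(x)$, uniformly in $p$ and $x$. The coefficient in (C.1) therefore tends uniformly to $1/(2\lambda(x))$.

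On $\Omega$ we also have
$$|\lambda(x-\Delta)-\lambda(x)+\nabla\lambda(x)\cdot\Delta|\le\omega(\eta)|\Delta|,$$
where $\omega(\eta)\to0$ uniformly on the compact set. By Cauchy–Schwarz,
$$\mathbb P(\Omega)\operatorname{Var}(\Lambda\mid\Omega)\ge\nabla\lambda(x)^{\mathsf T}\,\Pi_\eta\,\nabla\lambda(x)-2|\nabla\lambda(x)|\,\omega(\eta)\,v(p).$$
Since $\operatorname{tr}\Pi_\eta\le v(p)$, the total error is at most $\varepsilon v(p)$ once $\eta$ is small. ∎

## Appendix D: Attaining the Bounds

In this appendix, $o(1)$ denotes a quantity that vanishes when first $T\to\infty$ and then $\sigma\to0$. Write
$$G_t=\mathbb E[G(F_t^-,C_t)\mid\mathcal H_{t-1}],\qquad v_t=v(F_t^-),$$
so that $R_T=\langle G\rangle$.

**Lemma D.1.** *Let $J$ be positive definite. Suppose a family of strategies satisfies the following conditions, with $c$ and $\eta$ independent of $\sigma$ and $t$.*

(i) *$G_t\ge c\,v_t$ for some $c>0$.*

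(ii) *For each $\varepsilon>0$ there is $\eta\in(0,1/4)$ with $G_t\ge\frac12\operatorname{tr}\big(J\,\Pi_\eta(F_t^-)\big)-\varepsilon v_t$.*

(iii) *$\operatorname{tr}J_T^{1/2}\le\operatorname{tr}J^{1/2}+o(1)$.*

*Then*
$$R_T/\sigma=\tfrac12\operatorname{tr}J^{1/2}+o(1),\qquad I_T\ge L_\sigma+\tfrac14\log\det J-o(1).$$

*Proof.* Since $j$ is bounded, condition (i) and (B.1) give
$$\langle v\rangle\le K_1\sigma\quad\text{for all large }T. \tag{D.1}$$

Fix $\varepsilon$ and the corresponding $\eta$. Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on $\{|x|\le\eta/2\}$, vanishes on $\{|x|\ge\eta\}$, and has $|\nabla\chi|\le4/\eta$. For the belief $p=F_t^-$, define the vector field
$$Y=\chi(\Delta)(\Delta-\bar\Delta).$$
It is smooth on $\mathbb T$, and $\mathbb E_p[YY^{\mathsf T}]\preceq\Pi_\eta$. Its Jacobian equals $\mathrm{Id}$ where $|\Delta|\le\eta/2$, and differs from $\mathrm{Id}$ by at most $9$ in norm elsewhere.

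By Chebyshev's inequality and (D.1),
$$\langle\mathbf 1\{|\Delta|>\eta/2\}\rangle\le4K_1\sigma/\eta^2. \tag{D.2}$$
Integration by parts on $\mathbb T$ therefore gives
$$\langle Y\rho^{\mathsf T}\rangle=-\mathrm{Id}+o(1). \tag{D.3}$$

*The rate.* Put $A=J^{1/2}$ and $W=\sigma^{-1/2}AY+\sigma^{1/2}\rho$. Expand the square, and use (D.3), condition (ii) and the lower bound on $R_T$ in (B.1):
$$
\begin{aligned}
0\le\langle|W|^2\rangle
&\le\sigma^{-1}\langle\operatorname{tr}(J\Pi_\eta)\rangle+\sigma\operatorname{tr}\Phi_T-2\operatorname{tr}A+o(1)\\
&\le\frac{4R_T}\sigma-2\operatorname{tr}A+2K_1\varepsilon+o(1).
\end{aligned}
$$
Since $\varepsilon$ is arbitrary, $R_T/\sigma\ge\frac12\operatorname{tr}A-o(1)$. The reverse inequality follows from (iii) and (B.1). The same display now gives
$$\langle|W|^2\rangle\le2K_1\varepsilon+o(1).$$

*The information held.* By (D.3),
$$\sigma^{-1/2}\langle W\cdot Y\rangle=\sigma^{-1}\langle Y^{\mathsf T}AY\rangle-d+o(1).$$
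Also $\langle|Y|^2\rangle\le K_1\sigma$. Cauchy–Schwarz then yields
$$\sigma^{-1}\langle Y^{\mathsf T}AY\rangle\le d+K_1\sqrt{2\varepsilon}+o(1). \tag{D.4}$$

Let $\varphi$ be the centered Gaussian density with covariance $\sigma A^{-1}$. For $\sigma<1$, the function
$$q=(1-\sigma)\,\varphi(\Delta-\bar\Delta)\,\mathbf 1\{|\Delta|\le\eta/2\}+\sigma$$
has integral at most $1$ over $\mathbb T$. Hence $h(p)\le-\mathbb E_p\log q$.

Bound $q$ below by its first term where $|\Delta|\le\eta/2$, and by $\sigma$ elsewhere. By (D.2), the second region produces an error of order $\sigma\log(1/\sigma)$. Thus
$$\langle h(F^-)\rangle\le\tfrac12\log\det(2\pi\sigma A^{-1})+\frac{\langle Y^{\mathsf T}AY\rangle}{2\sigma}+o(1).$$
Insert (D.4) and let $\varepsilon\to0$. ∎

The matrix $J_0=\int_{\mathbb T}j(x)\,dx$ is positive definite. Otherwise some directional derivative of $\lambda$ would vanish almost everywhere, and $\lambda$ would be invariant under translations in that direction.

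*Proof of Theorem 2.1(b).* First let $\mu$ be carried by the regular points and dominate a positive multiple of Lebesgue measure. Put $(u,J)=\int(\lambda,j)\,d\mu$. Then $J\succ0$.

The Offset creature satisfies (i) by Lemma C.1(b). It satisfies (ii) by Lemma C.1(c), applied to a compact set of regular points with $\mu$-measure close to $1$. On the remaining set we use $G\ge0$ and the boundedness of $j$.

We have $C_t-S_t=X_t-\Delta$, and $\langle|\Delta|^2\rangle=o(1)$ by (D.1), which uses only (i). The functions $\lambda$ and $j$ are bounded, and continuous at $\mu$-almost every point. Hence $(U_T,J_T)=(u,J)+o(1)$, which gives (iii). Lemma D.1 and Theorem 2.1(a) yield the three limits.

Pairs $(u,J)$ of this form are dense in $\mathcal D$. Letting $\mu$ vary slowly enough with $\sigma$ gives the general case. ∎

**Lemma D.2.** *Let $j^*$ be the largest value of $\operatorname{tr}j$ on $\mathcal C$.*

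(a) *Suppose $(u,J)\in\mathcal D$ maximizes $\operatorname{tr}J^{1/2}$ or $\det J$. Then $J\succ0$ and $\operatorname{tr}J\ge j^*/d$. Moreover, there is $B\succ0$ such that $(u,J)$ maximizes $\operatorname{tr}(BJ')$ over $(u',J')\in\mathcal D$.*

(b) *Take an information-optimal family and a sequence $\sigma_k\to0$. For each $k$, choose a limit point of $(U_T,J_T)$. Every accumulation point of this sequence is a maximizer as in (a).*

*Proof.* (a) A maximizer of $\det J$ is positive definite because $J_0$ is. If $J$ is singular and $J_0\succeq c\,\mathrm{Id}$, then
$$\operatorname{tr}\big((1-s)J+sJ_0\big)^{1/2}\ge\sqrt{1-s}\,\operatorname{tr}J^{1/2}+\sqrt{cs}.$$
This exceeds $\operatorname{tr}J^{1/2}$ for small $s$, so a maximizer of $\operatorname{tr}J^{1/2}$ is also positive definite.

Both criteria are therefore differentiable at $J$. The first-order condition on the convex set $\mathcal D$ gives the last claim, with $B=J^{-1/2}$ or $B=J^{-1}$ respectively.

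Each matrix $j$ occurring in $\mathcal C$ has rank at most one. For the first criterion,
$$\sqrt{\operatorname{tr}j}=\operatorname{tr}j^{1/2}\le\operatorname{tr}J^{1/2}\le\sqrt{d\operatorname{tr}J}.$$
For the second, $\operatorname{tr}j/\operatorname{tr}J\le\operatorname{tr}(J^{-1}j)\le d$. In both cases $\operatorname{tr}J\ge j^*/d$.

(b) Compare Theorem 2.1(a) with (2.1). ∎

*Proof of Theorem 2.2.* Let $J$ maximize $\operatorname{tr}J^{1/2}$ over $\mathcal D$. Then $J\succ0$, and (iii) holds automatically.

The Infomax creature's gain is at least the average of $G(F_t^-,\cdot)$ under any probability measure. The uniform measure gives (i). For (ii), approximate $J$ by a finite convex combination of matrices $j(x)$ at regular points, and use Lemma C.1(c) with $\operatorname{tr}\Pi_\eta\le v$.

Lemma D.1 and (2.1) now give $R/R^*\to1$. They also give $I^*-I\to0$ whenever $J$ maximizes $\det J$. This is immediate for $d=1$, and follows from (F.1) below for isotropic plumes. ∎

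## Appendix E: Food-Optimal Strategies

Assume (2.2), and put $r=r_T=\langle|C-S|^\beta\rangle^{1/\beta}$. Then $\lambda_{\max}-U_T\asymp r^\beta$.

Since $0\le2\beta-2\le\beta$, Jensen's inequality gives $\operatorname{tr}J_T\le Kr^{2\beta-2}$. By (B.1), every strategy therefore satisfies
$$\operatorname{tr}\Phi_T\le\frac{Kr^{\beta-1}}\sigma,\qquad R_T\le K\sigma r^{\beta-1}+\frac{\kappa_\sigma}T. \tag{E.1}$$

Given $\mathcal H_{t-1}$ and $C_t$, the source has density $F_t^-$. Bound its entropy by the cross entropy with the density proportional to $\exp(-|C_t-s|^\beta/r^\beta)$, whose normalizing constant is at most $Kr^d$. Together with (B.5), this gives
$$d\log\frac1r-K\le I_T\le\frac d2\log(1+\operatorname{tr}\Phi_T)+K. \tag{E.2}$$

The next lemma bounds an information ratio in the sense of [12].

**Lemma E.1.** *The Matching creature satisfies $R_T\ge c\,r_T^{2\beta}$.*

*Proof.* Choose $\varepsilon<1/2$ with $a_2\varepsilon^\beta\le a_12^{-\beta-1}$. A ball of any radius $\delta$ in $\mathbb T$ can be covered by a bounded number of sets of diameter at most $\varepsilon\delta$. Let $k\ge3$ exceed this number.

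Take any $k$ points $X_1,\dots,X_k$ with diameter $\delta>0$. Two of them satisfy $|X_i-X_{i'}|\le\varepsilon\delta$, and a third satisfies $|X_i-X_{i''}|\ge\delta/2$. By (2.2),
$$\lambda(X_i-X_{i'})-\lambda(X_i-X_{i''})\ge a_12^{-\beta-1}\delta^\beta .$$
Consequently
$$|X_1-X_2|^{2\beta}\le K\sum_{i,i',i''\text{ distinct}}\big(\lambda(X_i-X_{i'})-\lambda(X_i-X_{i''})\big)^2 .$$

Now draw the points independently from $F_t^-$. For the Matching creature, $C_t$ and $S_t$ are also independent draws from $F_t^-$, given the history. Each term on the right therefore has conditional mean equal to twice the expected variance of $\lambda(C_t-S_t)$ given $C_t$ and the history. Lemma C.1(a) gives
$$G_t\ge c\,\mathbb E\big[|C_t-S_t|^{2\beta}\mid\mathcal H_{t-1}\big].$$
Average over time and apply Jensen's inequality. ∎

*Proof of Theorem 2.3.* By (E.1) and (E.2), every strategy satisfies
$$r^{-2}\le K(1+\operatorname{tr}\Phi_T)\le K'\big(1+r^{\beta-1}/\sigma\big). \tag{E.3}$$
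Hence $r_T\ge c\,\sigma^{1/(1+\beta)}$ for all $T$ and all $\sigma\le1$.

For the Matching creature, Lemma E.1 and (E.1) give $r^{2\beta}\le K\sigma r^{\beta-1}+K\kappa_\sigma/T$. Thus $\limsup_Tr_T\le K\sigma^{1/(1+\beta)}$. This proves (a).

Under the assumption of (b), we have $r_T\asymp\sigma^{1/(1+\beta)}$ for all large $T$. For small $\sigma$, (E.3) then gives $\operatorname{tr}\Phi_T\asymp\sigma^{-2/(1+\beta)}$. The estimate for $I$ follows from (E.2). The lower bound on $R$ follows from (B.1), and the upper bound from (E.1). Finally, $I^*=\frac d2\log(1/\sigma)+O(1)$ by (2.1). ∎

## Appendix F: Isotropic Plumes

Let $\lambda(x)=\psi(|x|)^2$, so that $\operatorname{tr}j(x)=4\psi'(|x|)^2$ at regular points. Averaging over signed permutations of the coordinates replaces any $(u,J)\in\mathcal D$ by $\big(u,(\operatorname{tr}J/d)\,\mathrm{Id}\big)\in\mathcal D$.

Among positive semidefinite matrices of given positive trace, the scalar matrix uniquely maximizes both $\operatorname{tr}J^{1/2}$ and $\det J$. Both criteria therefore have the unique maximizing matrix
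$$J=(j^*/d)\,\mathrm{Id}. \tag{F.1}$$

By Lemma D.2(b), every limit point of the food of an information-optimal family is thus a convex combination of values of $\lambda$ at points of $\mathcal C$ with $\operatorname{tr}j=j^*$. These are the points where $|\psi'|$ is largest.

For the point injector this happens at the source, and for the Gaussian plume at $|x|^2=2a$. For the cone, $\operatorname{tr}j=16/\lambda$ on $0<|x|<1/4$, so it happens at the outer edge. This gives the corresponding entries of Table 2.1.

**Lemma F.1.** *If the plume is super-Gaussian and $r_*$ maximizes $|\psi'|$ on $[0,\sqrt d/2]$, then $\psi(r_*)\ge\psi(0)/2$.*

*Proof.* We may assume $r_*>0$. Convexity of $\log\psi$ in $r^2$ means that
$$k(r)=-\frac{\psi'(r)}{r\psi(r)}$$
is nonincreasing. Also $k(r_*)>0$, because $\psi$ is nonconstant. For $0<r<r_*$,
$$r\psi(r)\,k(r_*)\le|\psi'(r)|\le|\psi'(r_*)|=r_*\psi(r_*)\,k(r_*).$$
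So $r\psi(r)\le r_*\psi(r_*)$. Taking the left derivative at $r_*$ gives $r_*|\psi'(r_*)|\le\psi(r_*)$. Therefore
$$\psi(0)\le\psi(r_*)+r_*|\psi'(r_*)|\le2\psi(r_*).\qquad∎$$

*Proof of Theorem 2.4.* The lower bound follows from Lemma F.1 by squaring, since $U^*\to\psi(0)^2$.

For sharpness, fix $\beta\in(1,2)$ and $0<r_0<\frac12\sqrt{2-\beta}$. With $s=r/r_0$, set
$$
\psi=\begin{cases}\dfrac2{2-\beta}-s^\beta,& s\le1,\\[2mm]
\dfrac\beta{2-\beta}\,e^{-(2-\beta)(s^2-1)/2},& s\ge1.\end{cases}
$$
This function is $C^1$ and decreasing, and its square has a peak of order $\beta$.

We compute $k$ in the variable $s$. On $(0,1]$ we have $k=\beta s^{\beta-2}/\psi$, whose logarithmic derivative is $2(s^\beta-1)/(s\psi)\le0$. For $s\ge1$ we have $k=2-\beta$. Hence the plume is super-Gaussian.

The slope $|\psi'|$ increases strictly up to $s=(2-\beta)^{-1/2}$ and decreases strictly afterwards. At that point
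$$\psi^2/\psi(0)^2=(\beta/2)^2e^{1-\beta},$$
which tends to $1/4$ as $\beta\downarrow1$. ∎

## Appendix G: Plumes in a Wind

Write $\mathcal L=D\nabla^2-w\cdot\nabla$. The solution of (2.4) is $y=\Gamma*n$, where
$$\Gamma(x)=\int_0^\infty e^{-\alpha t}\sum_{k\in\mathbb Z^d}(4\pi Dt)^{-d/2}\,e^{-\|x+k-wt\|^2/4Dt}\,dt$$
and $\|\cdot\|$ is the Euclidean norm. Thus $\lambda$ is smooth and positive. Any translation that fixes $\lambda$ also fixes $n$, so our standing assumptions hold.

**Lemma G.1.** *For every $B\succ0$, all maximizers of $\operatorname{tr}(Bj(x))$ lie in $\operatorname{supp}n$.*

*Proof.* Put $g=B^{1/2}\nabla y$, so that $\operatorname{tr}(Bj)=|g|^2/\lambda$. Let $x_0$ be a maximizer. The maximum is positive because $\lambda$ is nonconstant. Define
$$z=g(x_0)/\lambda(x_0),\qquad \phi=2z\cdot g-|z|^2\lambda .$$
Completing the square shows that $\phi\le|g|^2/\lambda$ everywhere, with equality at $x_0$. So $\phi$ also has a positive maximum at $x_0$, and $\mathcal L\phi(x_0)\le0$.

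Outside $\operatorname{supp}n$ we have $\mathcal Ly=\alpha y$ and $\mathcal Lg=\alpha g$. Hence $\mathcal L\phi=\alpha(\phi+|z|^2b)$ there. This would be positive at $x_0$, so $x_0\in\operatorname{supp}n$. ∎

*Proof of Theorem 2.5.* (a) Let $\mu$ be any weak limit of the time-averaged laws of $C-S$, taken along subsequences as $T\to\infty$ and then $\sigma\to0$. Since $\lambda$ and $j$ are continuous, Lemma D.2 applies to $\int(\lambda,j)\,d\mu$.

Thus, for some $B\succ0$, the measure $\mu$ is carried by the maximizers of $\operatorname{tr}(Bj)$. By Lemma G.1 it is carried by $\operatorname{supp}n$. The portmanteau theorem, applied to the closed set $\mathbb T\setminus O$, proves (a).

(b) Each $f_a$ equals $\int\lambda\,d\mu_a/\lambda_{\max}$ for such a limit $\mu_a$, which is carried by $\{|x|\le a\}$. We use the standard behavior of the kernel $\Gamma$, which follows from its integral formula:

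- For $d=1$, it is continuous.
- For $d=2$, we have $\Gamma(x)=(2\pi D)^{-1}\log(1/|x|)+O(1)$.
- For $d\ge3$, we have $\Gamma(x)\le K|x|^{2-d}$, and $\Gamma(x)\sim c_d|x|^{2-d}$ as $x\to0$, with $c_d>0$.

*Dimension one.* As $a\to0$, we have $y\to\Gamma$ uniformly. The maximum of $y$ is attained in $\operatorname{supp}n$, since $\mathcal Ly=\alpha y>0$ elsewhere. Both $\lambda_{\max}$ and $\min_{|x|\le a}\lambda$ therefore tend to $b+\Gamma(0)$, and $f_a\to1$.

*Dimension two.* For $|x|\le a$,
$$y(x)\ge(2\pi D)^{-1}\log\big(1/(2a)\big)-K .$$
Since $n_1$ is bounded and the logarithm is locally integrable, we also have $y\le(2\pi D)^{-1}\log(1/a)+K$ everywhere. Again $f_a\to1$.

*Dimension three or more.* Put $V_a(z)=a^{d-2}\lambda(az)$ and $V=c_d\|\cdot\|^{2-d}*n_1$. By dominated convergence, with derivatives placed on $n_1$, we have $V_a\to V$ in $C^1$ on compact sets. The function $V$ is smooth, positive and nonconstant.

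Suppose $f_a\to1$ along a sequence. Rescale the measures $\mu_a$ to the closed unit ball, and take a weak limit $\mu_0$. Then $\int V\,d\mu_0\ge V(z)$ for every $z\in\mathbb R^d$. So $\mu_0$ is carried by the global maxima of $V$, where $\nabla V=0$.

On the other hand, the bound $\operatorname{tr}J\ge j^*/d$ of Lemma D.2(a) passes to the limit. It gives
$$\int\frac{|\nabla V|^2}V\,d\mu_0\ge\frac1d\,\sup\frac{|\nabla V|^2}V>0,$$
a contradiction. ∎
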